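\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of frequentist coverage for\\ Empirical Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Franssen and Szab\'o on the coverage and size of credible balls for empirical Bayes deep neural networks. A single Gaussian upper bound on the posterior yields both its contraction and a lower bound on the credible radius. The bias is controlled by an explicit network whose last hidden layer has a block diagonal Gram matrix. The proof covers every smoothness $\beta>0$ and every continuous positive prior density. Two hypotheses of the printed theorem need amending, and we show by counterexample that neither amendment can be dropped.
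\end{abstract}

\section{Introduction}

Deep ReLU networks fitted by least squares estimate smooth regression functions at nearly the minimax rate \cite{SH,Suz}. It is harder to attach a reliable statement of uncertainty to such a fit. Bayesian credible sets are a natural candidate, but in nonparametric models they need not be confidence sets \cite{Cox}, and positive results typically require an inflation of the radius \cite{Bel,RS}.

Franssen and Szab\'o \cite{FS} obtained a result of this kind for a two-step procedure. One part of the data is used to train a network, and the other to compute a posterior for its output weights. Their main theorem \cite[Theorem 2.10]{FS} states that the $L_2$-credible balls have radius of minimax order, and cover the truth once inflated by a multiple of $\log^3 n$. The later coverage results \cite{BKST,Ohn} concern other procedures, and we know of no other proof of this theorem.

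The proof in \cite{FS} has three parts. Contraction is deduced from the testing theory for misspecified posteriors \cite[Chapter 8]{GV}. The lower bound on the radius comes from an abstract theorem on sieve priors, adapted from \cite{RS}, whose five conditions are verified around a second, empirical projection of the truth. The bias is bounded by quoting the risk bound of \cite{Suz}. This last part is supported, for $\beta>d/2$, by stability estimates for tensor product B-splines and a spectral perturbation argument.

In this paper we replace the first two parts by one inequality. The log-likelihood is quadratic in the $k$ output weights. Up to a negligible remainder, the rescaled posterior is therefore at most $e^{O(k)}$ times a fixed Gaussian measure. The factor $e^{O(k)}$ is harmless, since Gaussian tails and volumes of small balls are exponentially small in $k$, with as large an exponent as we wish. In the third part we replace splines by monomials on disjoint cubes, for which near orthogonality is immediate, and we prove the risk bound directly. The only results quoted without proof are the Golden--Thompson inequality and the Bramble--Hilbert lemma.

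The individual devices are known. Direct study of the posterior in linear models of growing dimension is familiar from Bernstein--von Mises theorems \cite{Bon}, and volume bounds for the credible radius appear in \cite{Bel,RS,FS}. Our treatment of the random design follows the least squares analysis of \cite{CDL}, with the matrix argument of \cite{AW}; see \cite{Rosa} for a related use in Bayesian regression. Further sources are given where they are used.

Section \ref{sec:main} describes the procedure, the assumptions and the theorems. Remark \ref{rem:amend} lists the differences from the printed hypotheses of \cite{FS}. After a brief discussion in Section \ref{sec:disc}, the theorems are deduced in Appendix \ref{sec:proofs} from three lemmas, proved in Appendices \ref{sec:approx}--\ref{sec:post}. Appendix \ref{sec:counter} contains the counterexamples and is not part of the proof.

\section{Main results}\label{sec:main}

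We observe independent pairs $(X_i,Y_i)$ with
\[
Y_i=f_0(X_i)+Z_i,\qquad X_i\sim U([0,1]^d),\quad Z_i\sim N(0,\sigma^2),\quad i=1,\dots,n,
\]
where $Z_i$ is independent of $X_i$. The truth lies in $\cS=S_d^\beta(M)\cap L_\infty(M)$, and $\beta,M,\sigma>0$ are known. Here $L_\infty(M)=\{f:\|f\|_\infty\le M\}$, and the Sobolev ball $S_d^\beta(M)$ is given by $\|f\|_2^2+|f|_{\beta,[0,1]^d}^2\le M^2$. The squared seminorm $|f|^2_{\beta,Q}$ is
\[
\sum_{|a|=\beta}\int_Q(\partial^af)^2
\qquad\text{or}\qquad
\sum_{|a|=\lfloor\beta\rfloor}\int_Q\int_Q\frac{(\partial^af(x)-\partial^af(y))^2}{|x-y|^{d+2(\beta-\lfloor\beta\rfloor)}}\,dx\,dy,
\]
according as $\beta$ is an integer or not. We put
\[
\eps_n=n^{-\beta/(d+2\beta)},\qquad k=\lceil n^{d/(d+2\beta)}\rceil,\qquad\text{so that}\quad k/n\asymp\eps_n^2 .
\]
We write $|\cdot|$ for the Euclidean norm of a vector and for the order of a multi-index. Throughout, $n$ is large. Neither implied constants nor the meaning of ``large'' depend on $f_0$ or on the data.

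\subsection{The Empirical Bayes Deep Neural Network (EBDNN)}

A network of depth $L$ and width $(p_0,\dots,p_L)$ computes $W^LH^{L-1}(x)$, where $H^0(x)=x$ and $H^i=(W^iH^{i-1}+b^i)_+\in\RR^{p_i}$ for $0<i<L$. It is \emph{$s$-sparse} if its parameters (weights and biases) lie in $[-1,1]$ and at most $s$ of them are nonzero. Its \emph{basis} is the last hidden layer $\phi=H^{L-1}$.

Split the data into parts $\DD_{n,1}$ and $\DD_{n,2}$ of sizes $n_1\asymp n_2\asymp n$. On $\DD_{n,1}$ one trains a network $\hat f_n$ with basis $\hat\phi=(\hat\phi_1,\dots,\hat\phi_k)^T$. The EBDNN prior $\hat\Pi_k$ is the law of
\[
f_\theta=\theta^T\hat\phi,\qquad \theta_1,\dots,\theta_k\stackrel{iid}{\sim}g,
\]
and inference is based on the posterior $\hat\Pi_k(\cdot\mid\DD_{n,2})$. We denote by $\Theta_k$ the span of the basis and by $f^*=f_{\theta^*}$ the $L_2$-projection of $f_0$ onto $\Theta_k$.

\subsection{Assumptions on the network and the prior}

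\begin{assumption}\label{ass:net}
The network $\hat f_n$ belongs to the class $\cF_n$ of $(k\log n)$-sparse networks $f$ of depth $L=\log (n)\lceil\log_2\max(4\beta,4d)\rceil$, rounded up, and width $p=(d,6k,\dots,6k,k,1)$, whose output and basis satisfy
\[
\|f\|_\infty\le F,\qquad
\|\theta^T\phi\|_\infty\le C\sqrt k\,\|\theta\|_\infty\ \ (\theta\in\RR^k),\qquad
c_1I\le\int\phi\phi^T\le c_2I .
\]
The constants are fixed, and $F,C,c_2,1/c_1$ are at least the constant $K_0(\beta,d,M)$ of Lemma \ref{lem:approx}.
\end{assumption}

The quality of the training is measured by
\[
\Delta_n(f_0)=\frac1{n_1}\EE_{f_0}\Big[\Lambda(\hat f_n)-\inf_{f\in\cF_n}\Lambda(f)\Big],\qquad
\Lambda(f)=\sum_{\DD_{n,1}}\big[(Y_i-f(X_i))^2-Z_i^2\big].
\]
The terms $Z_i^2$ cancel in $\Delta_n$ and are included for later convenience.

\begin{assumption}\label{ass:min}
We have $\sup_{f_0\in\cS}\Delta_n(f_0)\lesssim(\eps_n\log^3n)^2$.
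\end{assumption}

\begin{assumption}\label{ass:prior}
The probability density $g$ is continuous and positive on $\RR$.
\end{assumption}

\begin{remark}\label{rem:amend}
These are Assumptions 2.4--2.6 of \cite{FS}, with two amendments. By Proposition \ref{prop:counter}, the theorems are false if either is omitted.

(i) The tolerance printed in \cite[Assumption 2.5]{FS} is $\eps_n\log^3n$, without the square. This appears to be a misprint. The order in Assumption \ref{ass:min} is the largest for which the theorems hold.

(ii) The constants $F,C,c_1,c_2$ are left unspecified in \cite{FS}. We use their size only to obtain
\begin{equation}\label{eq:adm}
\sup_{f_0\in\cS}\inf_{f\in\cF_n}\|f-f_0\|_2\lesssim\eps_n\log^3n,
\end{equation}
so our proofs apply to any constants for which \eqref{eq:adm} holds. Since $\hat f_n\in\cF_n$, this includes every choice for which the risk bound on $\hat f_n$ invoked in \cite{FS} is valid.
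\end{remark}

\subsection{Contraction and uncertainty quantification}

We begin with the contraction rate, which is Theorem 2.8 of \cite{FS}.

\begin{thm}\label{thm:contr}
Let $\beta,M>0$. Under Assumptions \ref{ass:net}--\ref{ass:prior}, for every $M_n\to\infty$,
\[
\sup_{f_0\in\cS}\EE_{f_0}\hat\Pi_k\big(\|f-f_0\|_2\ge M_n\eps_n\log^3n\mid\DD_{n,2}\big)\to0 .
\]
\end{thm}

Given an estimator $\hat f\in\Theta_k$, let $r_\alpha$ be the smallest radius for which the $L_2$-ball around $\hat f$ has posterior mass at least $1-\alpha$. The inflated credible ball is $C_\alpha(L_n)=\{f:\|f-\hat f\|_2\le L_nr_\alpha\}$.

\begin{assumption}\label{ass:centre}
For every $\delta>0$ there is a constant $M_\delta$ such that, for large $n$,
\[
\inf_{f_0\in\cS}\PP_{f_0}\big(\|\hat f-f^*\|_2\le M_\delta\eps_n\big)\ge1-\delta .
\]
\end{assumption}

This is Assumption 2.9 of \cite{FS} in the uniform form used in their proof (a supremum is printed in place of the infimum). By \eqref{eq:event} below, it follows from the same condition in the empirical $L_2$-norm, and it holds for the least squares fit to $\DD_{n,2}$ in $\Theta_k$. We now state the main theorem.

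\begin{thm}\label{thm:cover}
Let $\beta,M>0$ and let Assumptions \ref{ass:net}--\ref{ass:prior} and \ref{ass:centre} hold. For every $\delta>0$ there are constants $L_\delta$ and $K_\delta$ such that, for every $\alpha\in(0,1)$,
\begin{align}
\liminf_{n}\inf_{f_0\in\cS}\PP_{f_0}\big(f_0\in C_\alpha(L_\delta\log^3n)\big)&\ge1-\delta,\label{eq:cover}\\
\liminf_{n}\inf_{f_0\in\cS}\PP_{f_0}\big(r_\alpha\le K_\delta\eps_n\big)&\ge1-\delta.\label{eq:size}
\end{align}
\end{thm}

Both theorems are proved in Appendix \ref{sec:proofs}.

\section{Discussion}\label{sec:disc}

The proof separates the two stages of the procedure. The second stage produces a radius of exact order $\eps_n$, however well or badly the network was trained. The inflation has only to absorb the bias $\|f^*-f_0\|_2$ left by the first stage. A better bound on this bias therefore transfers at once. For example, if the network is trained so that $\Delta_n\lesssim\eps_n^2\log^3n$, then Lemmas \ref{lem:approx} and \ref{lem:risk} give both theorems with $\log^{3/2}n$ in place of $\log^3n$.

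\appendix

\section{Proof of the main results}\label{sec:proofs}

Fix $\delta>0$. Since $\hat f_n\in\Theta_k$, Lemmas \ref{lem:approx} and \ref{lem:risk} and Assumption \ref{ass:min} give
\[
\EE_{f_0}\|f^*-f_0\|_2^2\le\EE_{f_0}\|\hat f_n-f_0\|_2^2\lesssim(\eps_n\log^3n)^2 .
\]
By Markov's inequality there is a constant $K$ such that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:bias}
\|f^*-f_0\|_2\le K\eps_n\log^3n .
\end{equation}
The basis functions are nonnegative, so taking $\theta=(1,\dots,1)$ in Assumption \ref{ass:net} shows that $|\hat\phi(x)|\le C\sqrt k$. Hence Lemma \ref{lem:post} applies conditionally on $\DD_{n,1}$. It gives constants $\rho,R>0$ such that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:two}
\hat\Pi_k\big(\|f-f^*\|_2>R\eps_n\mid\DD_{n,2}\big)\le e^{-k},\qquad
\sup_{h\in\Theta_k}\hat\Pi_k\big(\|f-h\|_2\le\rho\eps_n\mid\DD_{n,2}\big)\le e^{-k}.
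\end{equation}

\subsection{Proof of Theorem \ref{thm:contr}}

Once $M_n>K+R$, the triangle inequality, \eqref{eq:bias} and the first bound in \eqref{eq:two} show that the expectation in the theorem is at most $e^{-k}+\delta$. As $\delta$ is arbitrary, it tends to zero uniformly in $f_0$. \qed

\subsection{Proof of Theorem \ref{thm:cover}}

With probability at least $1-\delta$ we have \eqref{eq:bias}, \eqref{eq:two} and $\|\hat f-f^*\|_2\le M_{\delta/3}\eps_n$. On this event, as soon as $e^{-k}<\min(\alpha,1-\alpha)$,
\[
\rho\eps_n\le r_\alpha\le(R+M_{\delta/3})\eps_n,\qquad
\|\hat f-f_0\|_2\le(K+M_{\delta/3})\eps_n\log^3n .
\]
Take $K_\delta=R+M_{\delta/3}$ and $L_\delta=(K+M_{\delta/3})/\rho$. \qed

\section{Approximation of piecewise polynomials using deep neural networks}\label{sec:approx}

In this section constants depend only on $\beta,d,M$. We use the Bramble--Hilbert lemma for integer and fractional orders \cite{DS}: for every cube $Q$ of side $h$,
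\begin{equation}\label{eq:BH}
\inf_{\deg P<\beta}\|f-P\|_{L_2(Q)}\le c(\beta,d)\,h^\beta|f|_{\beta,Q},
\end{equation}
the infimum being over polynomials. We also use the sawtooth $z_N(t)=\operatorname{dist}(Nt,2\mathbb Z)$, which maps each interval $[l/N,(l+1)/N]$ affinely onto $[0,1]$. Like any continuous function on $[0,1]$ that vanishes at $0$ and is affine on these intervals, it is a linear combination of the $N$ units $(t-l/N)_+$, $0\le l<N$.

\begin{lem}\label{lem:approx}
There is a constant $K_0=K_0(\beta,d,M)$ such that, if $F,C,c_2,1/c_1\ge K_0$, then
\[
\sup_{f_0\in\cS}\inf_{f\in\cF_n}\|f-f_0\|_2\lesssim\eps_n .
\]
\end{lem}

\begin{proof}
\textbf{The basis.} Let $D$ be the number of multi-indices with $|a|<\beta$, and put $J=\lfloor(k/D)^{1/d}\rfloor$. For large $n$ we have $DJ^d\le k\le(D+1)J^d$. Cut $[0,1]^d$ into the cubes $Q_j=\prod_i[(j_i-1)/J,j_i/J]$, $j\in\{1,\dots,J\}^d$. The map $z(x)=(z_J(x_1),\dots,z_J(x_d))$ sends each of them affinely onto $[0,1]^d$. We index the basis by all pairs $(j,a)$ with $|a|<\beta$, and reach exactly $k$ pairs by allowing one further fixed multi-index on $k-DJ^d$ of the cubes.

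Let $m_a$ be the approximate monomials of Lemma \ref{lem:mono} below. As in \cite{PV}, we restrict them to a cube by subtracting a steep penalty:
\[
\phi_{j,a}(x)=J^{d/2}\Big(m_a(z(x))-\sum_{i=1}^dw(Jx_i-j_i+1)\Big)_+,\qquad
w(v)=(1-nv)_++(1-n(1-v))_+ .
\]
Note that $m_a\le1$, that $w\ge1$ outside $(0,1)$, and that $w(v)=w(1-v)$. Therefore
\begin{equation}\label{eq:block}
\phi_{j,a}=J^{d/2}\,1_{Q_j}\cdot(\psi_a\circ z),\qquad\text{where}\quad
\psi_a(u)=\Big(m_a(u)-\sum_iw(u_i)\Big)_+\in[0,1].
\end{equation}
Since $w=0$ on $[1/n,1-1/n]$, we have $\|\psi_a-u^a\|_2\lesssim n^{-1/2}$.

By \eqref{eq:block}, $\|\theta^T\phi\|_\infty\le(D+1)\sqrt k\|\theta\|_\infty$, and the Gram matrix is block diagonal with blocks $(\langle\psi_a,\psi_{a'}\rangle)_{a,a'}$. There are at most two distinct blocks, and each converges to the positive definite Gram matrix of a fixed set of monomials. So the eigenvalues stay bounded away from $0$ and $\infty$.

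\textbf{The network.} Two layers, with $dJ$ and $2d$ units, compute $(z(x),x)$. We then evaluate the $D+1$ networks $m_a$, once for all cubes, while carrying $x$ along. This takes $O(k^{2/3})$ parameters. The next layer holds the values $m_a(z(x))$ and the $2dJ$ units that make up the penalties. Each $\phi_{j,a}$ is then a single unit with $2d+1$ inputs. This network has bounded depth, width at most $3k$, and $O(k)$ nonzero parameters of size $n^{O(1)}$. By Lemma \ref{lem:scale} below, for $\|\theta\|_\infty\le1$ the function $\theta^T\phi$ is computed by a $(k\log n)$-sparse network of depth $L$ and width $p$ with basis $\phi$.

\textbf{The approximation.} Write the $L_2(Q_j)$-projection of $f_0$ onto polynomials of degree less than $\beta$ as $\sum_{|a|<\beta}\gamma_{j,a}z^a$. In the coordinate $z$ the coefficients are fixed bounded linear functionals, so $|\gamma_{j,a}|\lesssim\|f_0\|_\infty\le M$. Put
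\[
f=\sum_j\sum_{|a|<\beta}J^{-d/2}\gamma_{j,a}\,\phi_{j,a}.
\]
The output weights lie in $[-1,1]$ for large $n$, and $\|f\|_\infty\lesssim1$ by \eqref{eq:block}. Thus $f\in\cF_n$ if $K_0$ is large enough. Finally, \eqref{eq:block}, \eqref{eq:BH} and $\sum_j|f_0|^2_{\beta,Q_j}\le M^2$ give $\|f-f_0\|_2\lesssim n^{-1/2}+J^{-\beta}\lesssim\eps_n$.
\end{proof}

Two facts about networks were used. The first is the construction of \cite{Yar}, in the wide form of \cite{LSYZ}. The second is the usual rescaling by homogeneity.

\begin{lem}\label{lem:mono}
For each fixed multi-index $a$ there is a network $m_a:[0,1]^d\to[0,1]$ of bounded depth and width $O(k^{1/3})$, with parameters of size $n^{O(1)}$, such that $\|m_a-u^a\|_\infty\lesssim1/n$.
\end{lem}

\begin{proof}
Let $N=\lceil k^{1/3}\rceil$, let $q(t)=t(1-t)$, and let $q_N$ be the piecewise linear interpolant of $q$ at the points $l/N$. Then $q=q_N+N^{-2}q\circ z_N$ on $[0,1]$. Iterating this identity $r$ times and dropping the remainder gives a network of depth $O(r)$ and width $O(N)$ within $N^{-2r}$ of $q$. A fixed $r$ makes this error at most $1/n$. Products are obtained from
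\[
uv=\tfrac12\big(u+v+q(u)+q(v)\big)-2q\big(\tfrac{u+v}2\big),
\]
clipping the approximate value to $[0,1]$ by $t\mapsto t_+-(t-1)_+$. A monomial needs a bounded number of products, and their errors add.
\end{proof}

\begin{lem}\label{lem:scale}
Let $\phi:[0,1]^d\to\RR^k$ be the basis of a network of bounded depth and width at most $3k$, with $O(k)$ nonzero parameters of size $n^{O(1)}$. For large $n$, it is also the basis of a network of depth $L$ and width $p$ with $O(k)$ nonzero parameters, all in $[-1,1]$.
\end{lem}

\begin{proof}
Suppose there are $r$ hidden layers, with parameters bounded by $T=n^{O(1)}$, $T\ge1$. By carrying a constant unit along, view the network as a bias-free network with input $(x,1)$. By homogeneity, $\phi$ is unchanged if we divide all weights by $T$ and feed in $T^r(x,1)$.

We produce this input with the $L'=L-1-r$ spare layers. The number $\kappa=T^{r/(L'-1)}$ is bounded, because $L'\gtrsim\log n$. The first spare layer holds $\lceil\kappa\rceil$ copies of $(x,1)$. In each later one, every copy is $\kappa/\lceil\kappa\rceil$ times the sum of the previous copies. The last one then holds $T^r(x,1)$, at a total cost of $O(\log n)$ parameters. Unused units are set to zero.
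\end{proof}

\section{Risk of the trained network}\label{sec:risk}

The following oracle inequality and the covering bound in its proof are essentially those of \cite{SH}. We derive it from an exponential moment, in the manner of \cite{BC}.

\begin{lem}\label{lem:risk}
If $\|f_0\|_\infty\le M$ and $\hat f_n$ takes values in $\cF_n$, then
\[
\EE_{f_0}\|\hat f_n-f_0\|_2^2\lesssim\inf_{f\in\cF_n}\|f-f_0\|_2^2+\Delta_n(f_0)+\eps_n^2\log^3n .
\]
\end{lem}

\begin{proof}
Put $W=6k+1$. By induction on $i$, a unit in layer $i$ is bounded by $W^i$, and it moves by at most $i\eta W^i$ if every parameter moves by at most $\eta$ within $[-1,1]$. Take $\eta=1/(nLW^L)$. Classify the networks in $\cF_n$ by the positions of their nonzero parameters and by the intervals $[l\eta,(l+1)\eta)$ containing them. One member of each class gives a $1/n$-net $\mathcal N\subset\cF_n$ in supremum norm, with
\[
\log\#\mathcal N\lesssim k\log n\cdot\log(LW^2/\eta)\lesssim k\log^3n .
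\]
For fixed $f\in\cF_n$, integrate first over the Gaussian noise and then use $|f-f_0|\le F+M$. For a constant $c>0$ this gives
\[
\EE_{f_0}e^{-\Lambda(f)/(4\sigma^2)}=\Big(\int e^{-(f-f_0)^2/(8\sigma^2)}\Big)^{n_1}\le e^{-cn\|f-f_0\|_2^2}.
\]
So $U(f)=cn\|f-f_0\|_2^2-\Lambda(f)/(4\sigma^2)$ satisfies $\EE_{f_0}e^{U(f)}\le1$. By Jensen's inequality, $\EE_{f_0}\max_{\mathcal N}U\le\log\#\mathcal N$. Passing from $f$ to its neighbour in $\mathcal N$ changes $U$ by $O(1+n^{-1}\sum_i|Z_i|)$, whence
\begin{equation}\label{eq:sup}
\EE_{f_0}\sup_{f\in\cF_n}\Big[cn\|f-f_0\|_2^2-\frac{\Lambda(f)}{4\sigma^2}\Big]\lesssim k\log^3n .
\end{equation}
Since $\EE_{f_0}\Lambda(f)=n_1\|f-f_0\|_2^2$ for fixed $f$, we have $\EE_{f_0}\Lambda(\hat f_n)\le n_1\big(\Delta_n(f_0)+\inf_{\cF_n}\|f-f_0\|_2^2\big)$. Evaluating the bracket in \eqref{eq:sup} at $\hat f_n$ finishes the proof.
\end{proof}

\section{Concentration and spread of the posterior distribution}\label{sec:post}

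Here the basis is deterministic and need not come from a network. We write $\Pi$ for the posterior given $\DD_{n,2}$, and sums run over $\DD_{n,2}$.

\begin{lem}\label{lem:post}
Suppose that $|\phi(x)|^2\le C^2k$ for all $x$, that $c_1I\le\int\phi\phi^T\le c_2I$, that $\|f_0\|_2\le M$, and that $g$ is continuous and positive. For every $\delta>0$ there are $\rho,R,n_0>0$, not depending on $\phi$ or $f_0$, such that for $n\ge n_0$, with probability at least $1-\delta$,
\[
\Pi\big(\|f-f^*\|_2>R\eps_n\big)\le e^{-k},\qquad
\sup_{h\in\Theta_k}\Pi\big(\|f-h\|_2\le\rho\eps_n\big)\le e^{-k}.
\]
\end{lem}

\begin{proof}
Below, $K$ is a constant that may depend on $\delta$ and may grow from line to line. The posterior density of $t=\sqrt n(\theta-\theta^*)$ is proportional to $e^{\ell(t)}G(t)$, where
\begin{gather*}
\ell(t)=t^TV-\tfrac12t^TBt,\qquad G(t)=\prod_{j=1}^kg(\theta_j^*+t_j/\sqrt n),\\
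V=\frac1{\sigma^2\sqrt n}\sum_i(Y_i-f^*(X_i))\phi(X_i),\qquad B=\frac1{\sigma^2n}\sum_i\phi(X_i)\phi(X_i)^T .
\end{gather*}

\textbf{The data.} We claim that, for a constant $\lambda>0$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\tr B\le Kk,\qquad|V|^2\le Kk,\qquad B\ge\lambda I .
\end{equation}
The first bound always holds. The summands of $V$ are independent, and they are centred because $f_0-f^*$ is orthogonal to $\Theta_k$. As $\|f_0-f^*\|_2\le M$, we get $\EE|V|^2\le\sigma^{-4}(\sigma^2+M^2)C^2k$. So the second bound holds with probability at least $1-\delta/2$ by Markov's inequality.

For the third we argue as in \cite{AW}. The matrices $H_i=\phi(X_i)\phi(X_i)^T/(C^2k)$ satisfy $0\le H_i\le I$. Hence $\EE e^{-H_i}\le I-\EE H_i/2\le e^{-2\mu}I$, where $\mu=c_1/(4C^2k)$. The Golden--Thompson inequality \cite[Section IX.3]{Bha} states that $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for symmetric $A,A'$. Using it to remove one independent summand at a time, we find $\EE\tr e^{-\sum_iH_i}\le ke^{-2n_2\mu}$. By Markov's inequality, $\sum_iH_i\ge n_2\mu I$ outside an event of probability at most $ke^{-n_2\mu}\to0$. This says that $B\ge c_1n_2(4\sigma^2n)^{-1}I$, and proves the claim.

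\textbf{The Gaussian bound.} Assume \eqref{eq:event}. Since $|\theta^*|^2\le M^2/c_1$ and $g$ is continuous and positive, $e^{-Kk}\le G\le e^{Kk}$ on $\{|t|\le\sqrt n\}$. Jensen's inequality on the unit cube $[-\frac12,\frac12]^k$ bounds the normalizing constant:
\[
\int e^\ell G\ \ge\ e^{-Kk}\exp\int_{[-\frac12,\frac12]^k}\ell\ =\ e^{-Kk-\tr B/24}.
\]
On the other hand, $\ell(t)\le|V|^2/\lambda-\lambda|t|^2/4$ for all $t$, and $\int G=n^{k/2}$. Splitting the numerator at $|t|=\sqrt n$, we obtain for every Borel set $E\subset\RR^k$
\begin{equation}\label{eq:env}
\Pi(t\in E)\ \le\ e^{Kk}\int_Ee^{-\lambda|t|^2/4}\,dt\ +\ e^{Kk}n^{k/2}e^{-\lambda n/4}.
\end{equation}
The last term is at most $e^{-k}/2$ for large $n$, because $k\log n=o(n)$.

\textbf{Two choices of $E$.} If $E=\{|t|>r\sqrt k\}$, the integral in \eqref{eq:env} is at most
\[
e^{-\lambda r^2k/8}\int e^{-\lambda|t|^2/8}\,dt=\big(8\pi\lambda^{-1}e^{-\lambda r^2/4}\big)^{k/2}.
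\]
If $E$ is any ball of radius $r\sqrt k$, the integral is at most the volume of $E$, which is at most
\[
e^{k/2}\int e^{-|t|^2/(2r^2)}\,dt=(2\pi er^2)^{k/2}.
\]
Thus $\Pi(t\in E)\le e^{-k}$ for a large constant $r$ in the first case, and for a small constant $r$ in the second. The lemma follows, since $\|f_\theta-f_{\theta'}\|_2\asymp|t-t'|/\sqrt n$ and $\sqrt{k/n}\asymp\eps_n$.
\end{proof}

\section{Necessity of the amendments}\label{sec:counter}

\begin{prop}\label{prop:counter}
Let $C,c_2,1/c_1$ be large. Theorem \ref{thm:contr} and the coverage statement \eqref{eq:cover} become false after either of the following changes.
\begin{itemize}
\item[(i)] The tolerance in Assumption \ref{ass:min} is replaced by a sequence $\tau_n\gg(\eps_n\log^3n)^2$, such as $\tau_n=\eps_n\log^3n$.
\item[(ii)] The bound $F$ in Assumption \ref{ass:net} is taken smaller than $\min(M,1)$.
\end{itemize}
\end{prop}

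\begin{proof}
Consider the basis formed by $\phi_k=1$ and the tents $\phi_j(x)=\sqrt k(1-|4kx_1-2j+1|)_+$, $1\le j<k$. The tents are orthogonal, have squared norm $1/6$, and vanish on $\{x_1>1/2\}$. Hence $|\theta_k|\le\sqrt2\|\theta^T\phi\|_2$, and then $\|\theta^T\phi\|_2\asymp|\theta|$. By Lemma \ref{lem:scale}, each constant $b\in[0,\min(F,1)]$ is the output of a network $h_b\in\cF_n$ with this basis. All functions in its span are constant on $\{x_1>1/2\}$. For $a>0$, they are therefore at distance at least $a/10$ from $f_0(x)=b+ax_1$.

Let the training algorithm return $h_b$ if $\Lambda(h_b)\le\inf_{\cF_n}\Lambda+n_1\tau_n$, and otherwise some network that does satisfy this inequality. Then $\Delta_n\le\tau_n$ for every truth.

In case (i), take $b=0$ and $a=a_n\to0$ with $\eps_n\log^3n\ll a_n\ll\sqrt{\tau_n}$. By \eqref{eq:sup},
\[
\EE_{f_0}\Big[\Lambda(h_b)-\inf_{\cF_n}\Lambda\Big]\lesssim na_n^2+k\log^3n=o(n\tau_n).
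\]
In case (ii), take $\tau_n=(\eps_n\log^3n)^2$, $b=F$, and a fixed $a>0$ so small that $f_0\in\cS$. For $f\in\cF_n$,
\[
\Lambda(h_b)-\Lambda(f)=-\sum_{\DD_{n,1}}\big[(F-f(X_i))^2+2(F-f(X_i))(Z_i+aX_{i,1})\big].
\]
As $f\le F$, this can only increase when $a$ is replaced by $0$. By \eqref{eq:sup} for the constant truth $F$, its expected supremum is $O(k\log^3n)=o(n\tau_n)$.

In both cases Markov's inequality shows that $h_b$ is returned with probability tending to one. All of $\Theta_k$ is then at distance at least $a/10\gg\eps_n\log^3n$ from $f_0$, so Theorem \ref{thm:contr} fails. Centre the credible ball at the least squares fit. The proof of \eqref{eq:size} uses neither Assumption \ref{ass:min} nor the size of $F$, so $r_\alpha=O_{\PP}(\eps_n)$. Hence the coverage of $C_\alpha(L_\delta\log^3n)$ tends to zero for every constant $L_\delta$.
\end{proof}

\end{document}
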